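# Optimal Interpolation Between Diagonal and Full-Matrix Preconditioning in Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the best possible interpolation between diagonal and full-matrix regret bounds in online convex optimization. It is the local Gaussian complexity of the observed gradients, the quantity that governs fast rates in statistics. We show that it is attainable on adversarial data for every norm with a polylogarithmic UMD constant, which includes all $\ell_p$ and Schatten norms. A matching lower bound holds for every gradient sequence once its signs are randomized. In particular, online least squares can match, on each sequence of covariates, the minimax regret of a learner who sees that sequence in advance. For $\ell_p$ norms we also give an explicit deterministic algorithm with $\tilde O(kd)$ memory and amortized time per round. Up to a term that grows only logarithmically with the horizon, it pays the full-matrix price for the best $k$ factors in hindsight and the diagonal price for what remains. Already with $k=1$, this can beat both classical bounds by a factor of order $\sqrt d$.

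## 1. Preconditioning in Online Learning

In online linear optimization, a learner picks $w_t\in\mathbb R^d$, sees a vector $g_t$, and pays $g_t\cdot w_t$. Its regret against a comparator $u$ is

$$R_T(u)=\sum_{t=1}^T g_t\cdot(w_t-u).$$

Convex losses reduce to this case through their subgradients. Let $G$ be the $T\times d$ matrix with rows $g_t$, let $G^{(i)}$ be its $i$th column, and let $|\cdot|$ be the Euclidean norm. Throughout, $T\ge2$.

There are two standard ways to adapt to $G$. Omitting lower-order terms, diagonal preconditioning (Duchi et al., 2011; Cutkosky & Orabona, 2018) gives

$$R_T(u)\le\tilde O\Big(\sum_i|u_i|\,|G^{(i)}|\Big).\tag{1}$$

Full-matrix preconditioning (Cutkosky & Orabona, 2018; Cutkosky, 2020; Mhammedi & Koolen, 2020) gives

$$R_T(u)\le\tilde O\big(\sqrt d\,|Gu|\big).\tag{2}$$

Bound (1) ignores correlations between coordinates. Bound (2) exploits them, but pays a factor $\sqrt d$ and quadratic time.

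Cutkosky & Sarlos (2019) sought a cheap algorithm that moves smoothly between the two. Their method always obtains (1). It obtains $\tilde O(|Gu|)$ when the signal $-\sum_t g_t\cdot u$ exceeds twice the diagonal bound. This leaves open which interpolations hold unconditionally, and which one is best.

We answer both questions. Let $1/p+1/q=1$, and let $\|G\|_{2,q}$ be the $\ell_q$ norm of $(|G^{(i)}|)_i$. For $\ell_p$ geometry, our bound implies

$$R_T(u)\le\tilde O\Big(\min_{k\ge0}\Big[\sqrt{k+1}\,|Gu|+\|u\|_p\min_{\operatorname{rank}L\le k}\|G-L\|_{2,q}\Big]\Big),\tag{3}$$

again omitting lower-order terms. The choice $k=0$, $p=\infty$ is the diagonal AdaGrad bound, and $k=d$ is (2).

The closest earlier results are of three kinds.

- Sketched second-order methods (Luo et al., 2016; Yang et al., 2026) treat a few directions exactly, but measure the remainder through its eigenvalues. This corresponds to $p=2$ in (3). Luo et al. also combine sketching with diagonal rescaling, as a heuristic.
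- Foster et al. (2017) introduced UMD inequalities to this subject and attained the *global* empirical Rademacher complexity. This corresponds to $k=0$.
- Rakhlin & Sridharan (2014) obtain localized rates for online regression, through a worst-case complexity over trees of covariates.

To our knowledge, no earlier result for general norms attains the local complexity of the observed sequence.

Section 2 defines local complexity and gives the lower bound. Section 3 attains it for general norms. Sections 4 and 5 give the efficient algorithm, and Section 6 works through an example. Complete proofs are in the appendix.

## 2. Local Complexity

Fix a norm $\|\cdot\|$ with unit ball $K$ and dual norm $\|\cdot\|_\star$. Let $\xi$ denote a standard Gaussian vector and $\varepsilon$ a vector of independent random signs. The local Gaussian complexity (cf. Bartlett et al., 2005) is

$$\mathcal W(\sigma)=\mathbb E\sup\{\xi\cdot Gu:\ u\in K,\ |Gu|\le\sigma\}.$$

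It is continuous and nondecreasing, and $\mathcal W(\sigma)/\sigma$ is nonincreasing. The *critical radius* $\sigma_\star=\sigma_\star(G)$ is the positive solution of $\mathcal W(\sigma)=\sigma^2$, with $\sigma_\star(0)=0$.

### 2.1 The lower bound

Reveal $G$ to the learner in advance, and then play $\varepsilon_tg_t$ in round $t$. The learner's expected loss is zero. The standard comparison of Rademacher and Gaussian averages therefore gives

$$\mathbb E\sup_{u\in K,\ |Gu|\le\sigma}R_T(u)\ \ge\ \frac{\mathcal W(\sigma)}{\sqrt{2\ln(2T)}}.\tag{4}$$

Sign changes affect neither $\mathcal W$ nor $|Gu|$. So $\mathcal W(|Gu|)$ is the target for each individual $G$.

### 2.2 Removing $k$ directions

For a matrix $Y$ with $d$ columns and any number of rows, put $\gamma(Y)=\mathbb E\|Y^\top\xi\|$. Write $s_1\ge s_2\ge\cdots$ for singular values, and define

$$\Delta_k(G)=\sup_{\gamma(Y)\le1}\ \sum_{j>k}s_j(YG^\top).$$

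This measures the complexity left after $k$ directions are removed. It links local complexity to (3).

**Lemma 1.**

*(a) If $k\ge\lfloor(\pi\mathcal W(\sigma)/\sigma)^2\rfloor$, then $\Delta_k(G)\le\pi(1+\ln T)\,\mathcal W(\sigma)$.*

*(b) For the $\ell_p$ norm, $\Delta_k(G)\le\sqrt{\pi/2}\,\min_{\operatorname{rank}L\le k}\|G-L\|_{2,q}$.*

### 2.3 The dependence on the norm

Let $\beta$ be the least constant such that every $K$-valued martingale $(u_t)$ on a finite probability space satisfies

$$\mathbb E\Big\|\sum_t\varepsilon_t(u_t-u_{t-1})\Big\|\le\beta.$$

Then $\beta\ge1$, and $\beta$ is at most twice the UMD (unconditional martingale difference) constant of the norm. For $\ell_p$ norms (Burkholder, 1984) and Schatten $p$-norms (Randrianantoanina, 2002), this gives

$$\beta=O\big(\min\{\max(p,q),\ \log 2d\}\big).$$

Appendix A shows that $\beta=O(\log^2 2d)$ for every norm invariant under permutations and sign changes of the coordinates. Some hypothesis of this kind is needed: Foster et al. (2017) show that even the global bound forces a one-sided UMD inequality.

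## 3. Localized Algorithm

We allow a number $h_t\in[-1,1]$ to be supplied *after* each prediction, and we set

$$V_T(u)=\sum_t(g_t\cdot u-h_t)^2,\qquad f_t^\eta(x)=(g_t\cdot x-h_t)+\eta\,(g_t\cdot x-h_t)^2.$$

The choice $h_t=0$ gives $V_T(u)=|Gu|^2$. The choice $h_t=g_t\cdot w_t$ gives fast rates for curved losses. The decision set is any nonempty closed convex $\mathcal D\subseteq K$.

The main work is to handle a single value of $\eta$.

**Lemma 2.** *Let $0<\eta\le1/6$ and $\bar\beta=4\beta\lceil\log_2T\rceil\sqrt{2\ln(2T)}$. There is a deterministic strategy* Expert$(\eta)$ *with outputs $x_t\in\mathcal D$ such that, whenever $\|g_t\|_\star\le1$ for all $t$, every $u\in\mathcal D$ satisfies*

$$\sum_t\big(f_t^\eta(x_t)-f_t^\eta(u)\big)\le\Psi_\eta(G):=4+\min_{k\ge0}\Big[\frac{3k\ln(1+T)}{\eta}+3\bar\beta\,\Delta_k(G)\Big].$$

Algorithm 1 tunes $\eta$ by aggregation, in the manner of van Erven & Koolen (2016) and Chen et al. (2021).

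> **Algorithm 1: LocalOptimizer**
>
> For $j=0,\dots,\lceil\log_2T\rceil$, start Expert$(\eta_j)$ with $\eta_j=2^{-j}/6$ and probability $p_{1,j}\propto4^{-j}$. In round $t$:
>
> 1. Get the experts' outputs $x_{t,j}$ and play $w_t=\sum_jp_{t,j}x_{t,j}$.
> 2. Receive $g_t$ and $h_t$. Set $z_{t,j}=g_t\cdot x_{t,j}-h_t$.
> 3. Set $p_{t+1,j}=p_{t,j}(1-\eta_jz_{t,j})e^{-\eta_j\mu_t}$, where $\mu_t\in\mathbb R$ makes these sum to one.

**Theorem 1.** *Suppose $\|g_t\|_\star\le1$ for all $t$. For all $u\in\mathcal D$ and all $k\ge0$, Algorithm 1 guarantees*

$$R_T(u)\le O\Big(\sqrt{(k+1)V_T(u)\log T}+(k+1)\log T+\beta\,\Delta_k(G)\log^{3/2}T\Big).$$

The hidden constant is absolute, and the algorithm is not told $k$. Lemma 1(b) turns the theorem into (3) on the unit sphere of $\ell_p$. Lemma 1(a) turns it into a local complexity bound.

**Corollary 1.** *With $\mathcal D=K$ and $h_t=0$, every $u\in K$ satisfies*

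$$R_T(u)\le O\Big(\log T+\beta\log^{5/2}T\cdot\big(\mathcal W(|Gu|)+\sigma_\star^2\big)\Big).$$

For every $G$ and every $\sigma\ge\sigma_\star$, this matches (4) up to $\beta$, logarithmic factors, and an additive $O(\log T)$. The term $\sigma_\star^2$ is the same one that appears in statistical bounds for independent data.

**Corollary 2.** *Consider losses $(a_t\cdot w-b_t)^2$ on $K$, with $\|a_t\|_\star\le1$ and $|b_t|\le1$ chosen adversarially. Let $X$ have rows $a_t$. A deterministic learner that picks $w_t\in K$ before seeing $a_t$ can guarantee regret*

$$O\big(\log T+\beta\,\sigma_\star^2(X)\log^{5/2}T\big).$$

*For every $X$, any learner has worst-case expected regret at least $\sigma_\star^2(X)/(2\ln 2T)$, even if it is given $X$ in advance.*

For example, adversarial regression over an $\ell_1$ ball or a trace-norm ball has, design by design, the critical-radius rate familiar from fixed-design statistics.

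The proof rests on a matrix inequality. For a square matrix $N$, put $\|N\|_\triangle^2=\sum_{s\le t}N_{ts}^2$.

**Lemma 3.** *Every square matrix satisfies*

$$\sum_t|N_{tt}|\le\frac12\|N\|_\triangle^2+\frac32\sum_j\ln\big(1+s_j(N)\big).$$

*Proof sketch of Theorem 1.* By minimax duality, we may assume that the data and the comparator come from a known distribution. Play the conditional mean of $u$. Let $y_t$ be its increments, and set $N_{ts}=y_t\cdot g_s$.

The expected regret is controlled by the diagonal of $N$. The quadratic term in $f_t^\eta(u)$ supplies a credit equal to $\eta$ times the squared entries below the diagonal. Lemma 3 bounds the difference by a sum of logarithms of singular values. The first $k$ of these cost a logarithm each. The rest cost $\gamma(Y)\Delta_k(G)$, and $\beta$ controls $\gamma(Y)$. ∎

## 4. Diagonal-Plus-Low-Rank Optimizer

Lemma 2 is an existence result. For $\ell_p$ norms we now give an explicit algorithm, with unconstrained predictions and no bound on $u$. It uses one-dimensional betting algorithms as black boxes. The following is Theorem 3 of Mhammedi & Koolen (2020), their regret bound for FreeGrad, after rescaling the outputs and simplifying.

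**Lemma 4.** *Suppose that nondecreasing bounds $b_t\ge\max(1,|z_t|)$ are revealed before each scalar loss $z_t$. For any budget $\epsilon>0$, there is a deterministic bettor using constant time and memory per round with*

$$\sum_tz_t(x_t-x)\le\epsilon+4|x|S\ln\big(e+4|x|S^2/\epsilon\big)$$

*for all $x\in\mathbb R$ and all $S\ge\max\big\{b_T,\ (b_1^2+\sum_tz_t^2)^{1/2}\big\}$.*

The algorithm keeps a sketch $B$ of past gradients and splits each new gradient as $g_t=B^\top c_t+r_t$. Per-coordinate bettors receive the residual $r_t$. A low-dimensional learner receives $c_t$. The sketch is Frequent Directions (Ghashami et al., 2016), run in a diagonal metric that responds to the errors accumulated in each coordinate.

Let $\Lambda=\ln(8dT)$. We may assume $q\le\Lambda$, since replacing a larger $q$ by $\Lambda$ changes the norms by at most a factor $e$. Set

$$M=16qk\Lambda,\qquad \alpha=(96q)^2\Lambda,\qquad \omega=\max\{1,(4d)^{1-2/q}\},\qquad \lambda_0^2=2\alpha\Lambda k\omega.$$

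> **Algorithm 2: FactorOptimizer$(k,q,\epsilon)$**
>
> Run epochs $m=0,1,\dots$. At the start of epoch $m$, set $\lambda=2^m\lambda_0$, $B=0\in\mathbb R^{2k\times d}$, $v=0\in\mathbb R^{2k}$, and $n_i=1$ for all $i$. Start $d+1$ bettors, each with budget $\epsilon/(2^{m+1}(d+1))$. For each block of $k$ rounds:
>
> 1. Set $P=\frac{M}{d\lambda^2}\operatorname{diag}(n_i^{q/2-1})$ and $C=(I+BPB^\top)^{-1}BP$.
> 2. In each round $t$ of the block:
>    - Get $x_{t,i}$ from bettor $i$, using the bound $\lambda\sqrt{n_i}$. Get $\kappa_t$ from bettor $0$, using the bound $1$.
>    - Play $w_t=x_t+C^\top(\kappa_tv-Bx_t)$ and receive $g_t$.
>    - Set $c_t=Cg_t$ and $r_t=g_t-B^\top c_t$.
>    - Send $r_{t,i}$ to bettor $i$ and $c_t\cdot v$ to bettor $0$.
>    - Replace $v$ by the projection of $v-c_t/\sqrt M$ onto the Euclidean unit ball.
> 3. Stack $B$ above the block's gradients to form $A\in\mathbb R^{3k\times d}$. Diagonalize $APA^\top=U\operatorname{diag}(\theta_1\ge\dots\ge\theta_{3k})U^\top$ and put $\delta=\theta_{2k+1}$.
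> 4. Let $D=\operatorname{diag}(\min\{1,\delta/\theta_j\})$, with entry $1$ when $\theta_j=0$. Set $F=D^{1/2}U^\top A$. Let $J$ be the first $2k$ rows of $(I-D)^{1/2}U^\top$. Update $B\leftarrow JA$ and $v\leftarrow J\binom v0$.
> 5. Add $\big(\sum_{t\in\text{block}}r_{t,i}^2+\alpha|F^{(i)}|^2\big)/\lambda^2$ to each $n_i$. End the epoch if $\sum_in_i^{q/2}>2d$.

**Theorem 2.** *Suppose $|g_t|\le1$ for all $t$. Let $1\le k\le d$, and define $\Delta_k$ using the $\ell_p$ norm. For all $u\in\mathbb R^d$, Algorithm 2 guarantees*

$$R_T(u)\le\epsilon+\tilde O\Big(\sqrt k\,|Gu|+\|u\|_p\,\Delta_k(G)+\|u\|_p\sqrt k\,d^{\max(1/q,\,1/2)}\Big).$$

*Here $\tilde O$ hides a fixed power of $\ln\big(dT(2+|u|/\epsilon)\big)$. The algorithm stores $O(kd)$ numbers. Each block of $k$ rounds costs $O(k^2d)$ operations and one eigendecomposition of order $3k$.*

To interpret this, suppose the gradients follow a factor model $G=L+E$ with $\operatorname{rank}L\le k$. For $p=\infty$, the leading terms are

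$$\sqrt k\,|Gu|+\|u\|_\infty\sum_i|E^{(i)}|.$$

The diagonal AdaGrad price is paid only on the noise $E$. The common factors matter only through their effect on $Gu$. For constant $k$, the computational cost is of the same order as that of gradient descent.

*Proof sketch of Theorem 2.* The prediction is chosen so that

$$g_t\cdot(w_t-u)=r_t\cdot(x_t-u)+c_t\cdot(\kappa_tv-Bu).\tag{5}$$

Within an epoch, the stopping rule bounds the residuals, so the first term sums to $\tilde O(\|u\|_p\,d^{1/q}\lambda)$. An argument parallel to Lemma 3 gives $\sum_t|c_t|^2\le M$, so the second term sums to $\tilde O(\sqrt k|Gu|)$.

An epoch can end only if the sketch has discarded a large amount of weighted mass. Each discarded piece is spread evenly over more than $2k$ directions, so $k$ directions cannot account for most of it. This forces $d^{1/q}\lambda\le\tilde O(\Delta_k(G))$. ∎

## 5. Combined Regret Bound

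Algorithms with small regret at the origin can be combined by adding their predictions (Cutkosky, 2019). The sum has regret at most that of any one member at $u$, plus that of the others at $0$.

Given a budget $k$, we add copies of Algorithm 2 with ranks $1,2,4,\dots,k$ and with $1/q$ on a grid of spacing $1/\Lambda$. We also add one bettor per coordinate, run on the raw gradients. We divide $\epsilon$ equally among the members.

The result uses $\tilde O(kd)$ memory and amortized time per round. It satisfies Theorem 2 simultaneously for all $p\in[1,\infty]$ and all ranks up to $k$. It also keeps the diagonal guarantee

$$R_T(u)\le\epsilon+\tilde O\Big(\sum_i|u_i|\,(1+|G^{(i)}|)\Big).$$

Now fix $p$ and $u$ with $Gu\ne0$. Put $\sigma=|Gu|/\|u\|_p$, and let $\mathcal W_p$ be the local complexity of the $\ell_p$ ball. If $k\ge\min\{d,(\pi\mathcal W_p(\sigma)/\sigma)^2\}$, Lemma 1(a) gives

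$$R_T(u)\le\epsilon+\|u\|_p\cdot\tilde O\Big(\mathcal W_p(\sigma)+\sqrt k\,d^{\max(1/q,\,1/2)}\Big).$$

So the leading term meets the lower bound (4) once the rank budget reaches the order of the local dimension $(\mathcal W_p(\sigma)/\sigma)^2$.

## 6. Example

Let $T>d$ be a power of two, and let $\zeta_0,\dots,\zeta_d\in\{\pm1\}^T$ be orthogonal. Set

$$G^{(i)}=\frac{\sqrt d\,\zeta_0+\zeta_i}{2d},\qquad u=(1,-1,0,\dots,0),\qquad b=\frac{\sqrt T}{2d}.$$

Then $|g_t|\le1$ and $|Gu|=\sqrt2\,b$.

The bounds (1) and (2) are both of order $\sqrt d\,b$, and $G$ has full rank. The global complexity of every $\ell_p$ ball is at least of this order. So is the Frobenius norm of $G$ after removing any $d/2$ directions.

Removing the single factor $\zeta_0$, however, leaves columns of norm $b$. Theorem 2 with $k=p=1$ therefore gives regret $\epsilon+\tilde O(b+\sqrt d)$ in $O(d)$ time per round. For $T\ge d^3$, this improves on each of the bounds above by a factor of $\sqrt d$, up to logarithms.

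## 7. Conclusion

Diagonal and full-matrix regret bounds are two upper estimates of local complexity. That complexity can be attained on adversarial data, and for $\ell_p$ norms a reweighted sketch attains it efficiently.

Two gaps remain. Theorem 1 comes with no running-time guarantee, and an efficient version for the spectral norm would be of particular interest. The last term of Theorem 2 is polynomial in $d$, although Theorem 1 shows that no such term is needed without computational constraints.

---

# Appendix

Appendix A proves the technical lemmas. Appendix B proves Theorem 1 and its corollaries. Appendix C proves Theorem 2.

## A. Technical Lemmas

Write $\|\cdot\|_{\rm tr}$ for the trace norm. We use the standard identity

$$\sum_{j>k}s_j(N)=\min_{\operatorname{rank}N'\le k}\|N-N'\|_{\rm tr}.$$

For the $\ell_p$ norm we also use

$$\sqrt{2/\pi}\,\|Y\|_{2,p}\le\gamma(Y)\le\sqrt{2\ln(2d)}\,\|Y\|_{2,p}.\tag{6}$$

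The left inequality is Jensen's. The right one follows by bounding each standardized coordinate of $Y^\top\xi$ by the largest one in absolute value.

### A.1 Proof of Lemma 1

The idea of relating Gaussian widths to singular values comes from the local theory of Banach spaces (see Milman & Pisier, 1987).

(a) Let $\gamma(Y)\le1$, and write $YG^\top=\sum_is_i\,a_ib_i^\top$ with $(a_i)$ and $(b_i)$ orthonormal. Fix $j$ with $s_j>0$ and put $s=\min\{s_j,\sigma/\sqrt j\}$. Define

$$\xi_i=b_i\cdot\xi,\qquad \chi^2=\sum_{i\le j}\xi_i^2,\qquad u=Y^\top\sum_{i\le j}\frac s{s_i}\,\xi_ia_i.$$

The Gaussian vector multiplying $Y^\top$ has covariance at most $I$. Adding an independent Gaussian and applying Jensen's inequality shows that $\mathbb E\|u\|\le\gamma(Y)\le1$. Also $Gu=s\sum_{i\le j}\xi_ib_i$, so $\xi\cdot Gu=s\chi^2$ and $\mathbb E|Gu|\le\sigma$.

Put $\nu=\|u\|+|Gu|/\sigma$. Then $\mathbb E\nu\le2$, and $u/\nu$ is feasible in the definition of $\mathcal W(\sigma)$. By Cauchy–Schwarz and $\mathbb E\chi\ge\sqrt{2j/\pi}$,

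$$\mathcal W(\sigma)\ge s\,\mathbb E\frac{\chi^2}{\nu}\ge s\,\frac{(\mathbb E\chi)^2}{\mathbb E\nu}\ge\frac1\pi\min\{js_j,\ \sigma\sqrt j\}.$$

For $j>k$ we have $\sigma\sqrt j>\pi\mathcal W(\sigma)$, and hence $s_j\le\pi\mathcal W(\sigma)/j$. Summing over $k<j\le T$ proves (a).

(b) If $\operatorname{rank}L\le k$, then

$$\sum_{j>k}s_j(YG^\top)\le\|Y(G-L)^\top\|_{\rm tr}\le\sum_i|Y^{(i)}|\,|(G-L)^{(i)}|.$$

Now apply Hölder's inequality and (6). ∎

### A.2 Proof of Lemma 3

Let $S=\operatorname{diag}(s_j(N))$. The singular value decomposition gives vectors $a_t,b_t$ with

$$N_{ts}=a_t\cdot b_s,\qquad \sum_ta_ta_t^\top=\sum_tb_tb_t^\top=S.$$

Put $H_t=(I+S)^{-1}+\sum_{s\le t}b_sb_s^\top$. Then $2|N_{tt}|\le a_t^\top H_ta_t+b_t^\top H_t^{-1}b_t$. The first terms sum to

$$\|N\|_\triangle^2+\sum_j\frac{s_j}{1+s_j}\le\|N\|_\triangle^2+\sum_j\ln(1+s_j).$$

For the second terms, concavity gives $b_t^\top H_t^{-1}b_t\le\ln\det H_t-\ln\det H_{t-1}$, as in Hazan et al. (2007). Their sum is therefore at most

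$$\sum_j\ln(1+s_j+s_j^2)\le2\sum_j\ln(1+s_j).\qquad∎$$

### A.3 A tail bound for martingale increments

**Lemma 5.** *Let $u_0,\dots,u_T$ be a $K$-valued martingale on a finite probability space. Let $Y$ have rows $y_t=u_t-u_{t-1}$. Then $\gamma(Y)\le\bar\beta$ with probability at least $1-1/T$.*

*Proof.* For an interval $I$, put $\rho(I)=\mathbb E_\varepsilon\|\sum_{t\in I}\varepsilon_ty_t\|$. This is monotone and subadditive in $I$, and it is at most $2$ on singletons.

Cut time into consecutive intervals, closing each one as soon as its $\rho$ exceeds $2\beta$. Every interval has $\rho\le2\beta+2\le4\beta$.

Given the history at the start of an interval, the remaining process is a $K$-valued martingale. By Markov's inequality, the interval closes with conditional probability at most $1/2$. So with probability at least $1-1/T$, there are at most $\lceil\log_2T\rceil$ intervals, counting an unfinished one.

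Finally, write $\xi_t=\varepsilon_t|\xi_t|$. The contraction principle gives

$$\gamma(Y)\le\mathbb E\max_t|\xi_t|\cdot\rho([1,T])\le\sqrt{2\ln(2T)}\,\rho([1,T]).\qquad∎$$

### A.4 Symmetric norms

Suppose the norm is invariant under permutations and sign changes. For $0\le j\le\log_2d$, let $1/a_j$ be the norm of a vector with $2^j$ entries equal to one and the rest zero. Put

$$K_j=\{x:\ \|x\|_\infty\le a_j,\ \|x\|_1\le2^ja_j\}.$$

The extreme points of $K_j$ have norm one, so $K_j\subseteq K$.

Sort the entries of $u_T\in K$ by decreasing magnitude. The entries with ranks in $[2^j,2^{j+1})$ form a vector in $K_j$. Taking conditional expectations splits the martingale into $K_j$-valued martingales.

The gauge of $K_j$ dominates $\|\cdot\|$ and is at most $\|x\|_\infty/a_j+\|x\|_1/(2^ja_j)$. Hence

$$\beta\le(1+\log_2d)\big(\beta(\ell_1^d)+\beta(\ell_\infty^d)\big)=O(\log^22d).$$

## B. Proof of Theorem 1

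### B.1 Proof of Lemma 2

We use minimax duality, as in Abernethy et al. (2009). A strategy assigns a point of $\mathcal D$ to each history $(g_s,h_s)_{s<t}$. The set of strategies is compact in the product topology.

Each pair of a complete sequence and a comparator imposes a continuous convex constraint on finitely many coordinates of the strategy. By compactness, it suffices to satisfy any finite family of these constraints. By the minimax theorem, it then suffices to satisfy the inequality in expectation under any known, finitely supported distribution of pairs.

Fix such a distribution. Let $u_t=\mathbb E[u\mid(g_s,h_s)_{s\le t}]$ and play $x_t=u_{t-1}\in\mathcal D$. Put $y_t=u_t-u_{t-1}$ and $N=YG^\top$. Then $N_{ts}=y_t\cdot g_s$ and $|N_{ts}|\le2$.

Orthogonality of martingale increments gives

$$\mathbb Ef_s^\eta(u)=\mathbb Ef_s^\eta(u_s)+\eta\,\mathbb E\big(g_s\cdot(u-u_s)\big)^2\ge\mathbb Ef_s^\eta(u_s)+\eta\sum_{t>s}\mathbb EN_{ts}^2.$$

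Also $f_s^\eta(u_{s-1})-f_s^\eta(u_s)\le(1+4\eta)|N_{ss}|$ and $N_{ss}^2\le2|N_{ss}|$. Since $1+6\eta\le2$,

$$\mathbb E\sum_t\big(f_t^\eta(x_t)-f_t^\eta(u)\big)\le\mathbb EQ,\qquad Q:=2\sum_t|N_{tt}|-\eta\|N\|_\triangle^2.$$

Apply Lemma 3 to $\eta N$ and use $s_1(N)\le2T$. For every $k$,

$$Q\le\frac3\eta\sum_j\ln\big(1+\eta s_j(N)\big)\le\frac{3k\ln(1+T)}\eta+3\gamma(Y)\Delta_k(G).$$

Thus $Q\le\Psi_\eta(G)-4$ on the event of Lemma 5. The complement has probability at most $1/T$, and $Q\le4T$ always. Therefore $\mathbb EQ\le\mathbb E\Psi_\eta(G)$, as required. ∎

### B.2 Aggregation

The update rule and $e^x\ge1+x$ give

$$\sum_j\frac{p_{t,j}}{\eta_j}-\sum_jp_{t,j}z_{t,j}=\sum_j\frac{p_{t+1,j}e^{\eta_j\mu_t}}{\eta_j}\ge\sum_j\frac{p_{t+1,j}}{\eta_j}+\mu_t.$$

Since $\sum_jp_{1,j}/\eta_j\le12$, summing over $t$ yields

$$\sum_t(g_t\cdot w_t-h_t)\le12-\sum_t\mu_t.$$

Next, $p_{T+1,j}\le1$, and $-\ln(1-x)\le x+x^2$ for $|x|\le1/3$. So for every $j$,

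$$-\sum_t\mu_t\le\frac{\ln(1/p_{1,j})}{\eta_j}+\sum_tf_t^{\eta_j}(x_{t,j}).$$

Combining these with Lemma 2, for all $j$ and $k$,

$$R_T(u)\le16+\frac{O((k+1)\log T)}{\eta_j}+\eta_jV_T(u)+3\bar\beta\Delta_k(G).$$

Because $V_T(u)\le4T$, the grid contains a rate within a constant factor of

$$\min\Big\{\tfrac16,\ \sqrt{(k+1)\log T/V_T(u)}\Big\}.$$

Choosing that rate proves Theorem 1. ∎

### B.3 Proof of Corollary 1

The case $G=0$ is trivial. Otherwise take $\sigma=\max\{|Gu|,\sigma_\star\}$ and $k=\lfloor(\pi\mathcal W(\sigma)/\sigma)^2\rfloor$.

Since $\mathcal W(\sigma)\le\sigma^2$, we have $k\le\pi^2\mathcal W(\sigma)$. Testing $\pm u$ in the definition of $\mathcal W$ gives $|Gu|\le\sqrt{\pi/2}\,\mathcal W(\sigma)$. Hence $\sqrt{k+1}\,|Gu|=O(\mathcal W(\sigma))$.

Now apply Theorem 1 and Lemma 1(a), and note that $\mathcal W(\sigma)\le\mathcal W(|Gu|)+\sigma_\star^2$. ∎

### B.4 Proof of Corollary 2

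Use $g_t=\frac12(a_t\cdot w_t-b_t)a_t$ and $h_t=g_t\cdot w_t$. Each $g_t$ is $a_t$ times a scalar in $[-1,1]$. Therefore $\Delta_k(G)\le\Delta_k(X)$, and the least-squares regret equals

$$4R_T(u)-\sum_t\big(a_t\cdot(w_t-u)\big)^2\le4R_T(u)-V_T(u).$$

By Theorem 1 and the AM–GM inequality, this is

$$O\big((k+1)\log T+\beta\Delta_k(X)\log^{3/2}T\big).$$

Take $k=\lfloor\pi^2\sigma_\star^2(X)\rfloor$ and apply Lemma 1(a) to $X$.

For the lower bound, let the labels be independent random signs. Write $\mathcal W$ and $\sigma_\star$ for the quantities associated with $X$. Put $c=\sqrt{2\ln(2T)}$ and $\sigma=\sigma_\star/c$, so that $\mathcal W(\sigma)\ge\sigma\sigma_\star$. Any learner has expected loss at least $T$, so its expected regret is at least

$$\mathbb E\sup_{u\in K}\big(2\varepsilon\cdot Xu-|Xu|^2\big)\ge\frac{2\mathcal W(\sigma)}c-\sigma^2\ge\frac{\sigma_\star^2}{c^2}.\qquad∎$$

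## C. Proof of Theorem 2

Pad the last block with zero gradients, and fix one epoch. Until the end of C.4, all sums range over that epoch.

A subscript $b$ denotes the value used in block $b$. Let $\bar n_i$ be the final counters. Let $F$ be the vertical stack of the matrices $F_b$, and let $Z$ be the stack of the matrices $F_bP_b$. Put $y_t=Pr_t$ and $\tau_t=y_t\cdot g_t$.

### C.1 Basic estimates

The vector $c_t$ minimizes $|c|^2+(g_t-B^\top c)^\top P(g_t-B^\top c)$. The optimality condition and comparison with $c=0$ give

$$c_t=By_t,\qquad \tau_t=|c_t|^2+r_t^\top Pr_t\le g_t^\top Pg_t.\tag{7}$$

The sketch update satisfies

$$B_{b+1}^\top B_{b+1}+F_b^\top F_b=A_b^\top A_b,\qquad F_bP_bF_b^\top=\operatorname{diag}\big(\min\{\theta_j,\delta_b\}\big).\tag{8}$$

Telescoping the first identity shows that $B_b^\top B_b\preceq G^\top G$ and $F^\top F\preceq G^\top G$.

During a block, $\sum_in_i^{q/2}\le2d$ and $n_i\ge1$. Thus $P\preceq\frac{M\omega}{d\lambda^2}I\preceq I$, and in particular $|c_t|\le1$.

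Since $B$ has rank at most $2k$, Weyl's inequality gives

$$\delta_b\le\sum_{t\in b}g_t^\top Pg_t\le\frac{kM\omega}{d\lambda^2}.$$

By (7) and (8), both $P_{ii}\sum_{t\in b}r_{t,i}^2$ and $P_{ii}|F_b^{(i)}|^2$ are at most the right-hand side. So the increment $\nu_{b,i}$ of counter $i$ satisfies

$$\nu_{b,i}\le\frac{(1+\alpha)k\omega}{\lambda^2}\,n_{b,i}^{1-q/2}\le\frac{n_{b,i}}q.\tag{9}$$

This has three consequences.

First, $|r_{t,i}|\le\lambda\sqrt{n_{b,i}}$, so the bounds given to the bettors are valid.

Second, each $n_i^{q/2}$ grows by a factor of at most $\sqrt e$ per block. Hence

$$\sum_i\bar n_i^{q/2}\le4d.\tag{10}$$

Third, $\sum_b\nu_{b,i}/n_{b,i}\le2\ln\bar n_i\le4\Lambda$. Hence

$$\sum_ty_{t,i}^2+\alpha|Z^{(i)}|^2=\frac{M^2}{d^2\lambda^2}\sum_bn_{b,i}^{q-2}\nu_{b,i}\le\frac{4\Lambda M^2}{d^2\lambda^2}\,\bar n_i^{q-1}.\tag{11}$$

### C.2 The cost of splitting the gradients

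We claim that

$$\sum_t\tau_t\le\frac M{2q}.\tag{12}$$

For the analysis only, define a diagonal matrix $H$ by

$$H^{-1}=192q\Lambda\,\frac M{d\lambda^2}\operatorname{diag}\big(\bar n_i^{q/2-1}\big).$$

By (10), $k\le d$, and the choice of $\lambda_0$, we have $kH^{-1}\preceq I$. By (10), (11), and $|F^{(i)}|^2\le\lambda^2\bar n_i/\alpha$,

$$\sum_ty_t^\top Hy_t\le\frac M{12q},\qquad \operatorname{tr}(H^{-1}F^\top F)\le\frac M{12q}.\tag{13}$$

Put $H_b=H+B_b^\top B_b$. For $t$ in block $b$,

$$2\tau_t\le y_t^\top H_by_t+g_t^\top H_b^{-1}g_t.$$

By (7), $|B_by_t|^2\le\tau_t$. Therefore

$$\tau_t\le y_t^\top Hy_t+g_t^\top H_b^{-1}g_t.$$

If $X\succeq0$ and $\operatorname{tr}X\le1$, then $\operatorname{tr}X\le2\ln\det(I+X)$. We apply this first, and then use (8) with concavity of $\ln\det$:

$$\sum_{t\in b}g_t^\top H_b^{-1}g_t\le2\ln\frac{\det(H+A_b^\top A_b)}{\det H_b}\le2\ln\frac{\det H_{b+1}}{\det H_b}+2\operatorname{tr}(H^{-1}F_b^\top F_b).$$

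The final sketch has rank at most $2k$ and squared operator norm at most $T$. So the log-determinant terms sum to at most $4k\ln(1+T)\le M/(4q)$. With (13),

$$\sum_t\tau_t\le\frac M{12q}+\frac M{4q}+\frac M{6q}=\frac M{2q}.$$

### C.3 When an epoch can end

Suppose the stopping rule fires. By (9) and the mean value theorem, $n_i^{q/2}$ increases in block $b$ by at most $q\,n_{b,i}^{q/2-1}\nu_{b,i}$. The total increase over all blocks and coordinates exceeds $d$. Hence

$$\frac Mq<\sum_tr_t^\top Pr_t+\alpha\sum_b\operatorname{tr}(F_bP_bF_b^\top).$$

Put $N=ZF^\top$. By (7) and (12),

$$\alpha\operatorname{tr}N>\frac M{2q}.\tag{14}$$

By (8), each diagonal block $N_{bb}=F_bP_bF_b^\top$ is positive semidefinite, and its $2k+1$ largest eigenvalues are equal. Thus $\sum_{j>k}s_j(N_{bb})\ge\frac12\operatorname{tr}N_{bb}$.

Let $N'$ be any matrix of rank at most $k$. Its diagonal blocks also have rank at most $k$. Deleting off-diagonal blocks does not increase the trace norm, so

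$$\|N-N'\|_{\rm tr}\ge\sum_b\|N_{bb}-N'_{bb}\|_{\rm tr}\ge\tfrac12\operatorname{tr}N.$$

Since $F^\top F\preceq G^\top G$, it follows that

$$\operatorname{tr}N\le2\sum_{j>k}s_j(ZF^\top)\le2\sum_{j>k}s_j(ZG^\top)\le2\gamma(Z)\Delta_k(G).$$

By (6), (10), and (11),

$$\gamma(Z)\le\sqrt{2\Lambda}\cdot\frac{2M\sqrt\Lambda}{d\lambda\sqrt\alpha}\,(4d)^{1/p}\le\frac{12M\Lambda}{d^{1/q}\lambda\sqrt\alpha}.$$

Substituting into (14) shows that the stopping rule can fire only if

$$d^{1/q}\lambda<48\,q\Lambda\sqrt\alpha\;\Delta_k(G).$$

Every epoch is either the first one or follows an epoch that stopped at half its scale. So every epoch satisfies

$$d^{1/q}\lambda\le\tilde O\Big(\Delta_k(G)+\sqrt k\,d^{\max(1/q,\,1/2)}\Big).\tag{15}$$

Lemma 1(b) with $L=0$ gives $\Delta_k(G)\le2d^{1/q}\sqrt T$. So there are $O(\Lambda)$ epochs, and $\lambda$ and $2^m$ are polynomial in $d$ and $T$.

### C.4 Summing the regret

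We bound the two terms of (5). In this subsection we leave out the bettors' budgets, which total at most $\epsilon$ over the whole run.

For the first term, apply Lemma 4 to coordinate $i$ with $S=\lambda\sqrt{\bar n_i}$. Hölder's inequality and (10) give

$$\sum_tr_t\cdot(x_t-u)\le\tilde O\Big(\lambda\sum_i|u_i|\sqrt{\bar n_i}\Big)\le\tilde O\big(\|u\|_p\,d^{1/q}\lambda\big).\tag{16}$$

For the second term, we separate magnitude from direction, following Cutkosky & Orabona (2018). Put $\sigma=|Gu|$. If $\sigma=0$, then $Bu=0$ throughout, and only the budget of bettor $0$ is paid.

Otherwise let $z_t=Bu/\sigma$ in round $t$, so that $|z_t|\le1$. Write $v_t$ for the value of $v$ used in that round. Then

$$\sum_tc_t\cdot(\kappa_tv_t-Bu)=\sum_t(c_t\cdot v_t)(\kappa_t-\sigma)+\sigma\sum_tc_t\cdot(v_t-z_t).$$

By (7) and (12), $\sum_t|c_t|^2\le M$. Lemma 4 therefore bounds the first sum by $\tilde O(\sigma\sqrt M)$.

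For the second sum, track $|v-z|^2$, which starts at zero. Round $t$ increases it by at most

$$-\frac2{\sqrt M}\,c_t\cdot(v_t-z_t)+\frac{|c_t|^2}M.$$

At the end of a block with gradient matrix $G_b$, the pair $(v,z)$ becomes

$$\left(J\binom v0,\ J\binom z{G_bu/\sigma}\right).$$

Since $J$ is a contraction, this increases $|v-z|^2$ by at most $|G_bu|^2/\sigma^2$. These increases total at most $1$. Hence $\sum_tc_t\cdot(v_t-z_t)\le\sqrt M$, and

$$\sum_tc_t\cdot(\kappa_tv_t-Bu)\le\tilde O\big(\sqrt k\,|Gu|\big).\tag{17}$$

Adding (16) and (17), applying (15), and summing over the $O(\Lambda)$ epochs proves the regret bound.

Finally, each round uses a constant number of products between vectors and $O(k)\times d$ matrices. Forming $C$ and updating the sketch cost $O(k^2d)$ per block, in addition to the eigendecomposition. Each $F_b$ is discarded once the counters are updated, so the memory is $O(kd)$. ∎
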